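\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Hidden regular variation and sums of risks]{Hidden regular variation: Sharp bounds for sums of risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hidden regular variation has been proposed for approximating the probability that a sum of risks exceeds a level $y$ although no single risk does. We determine how much it can say about this probability, for non-negative risks with hidden index $\beta$ whose marginal densities are asymptotically proportional and regularly varying with tail index $\alpha$. The best bound valid at all large levels has index $-\beta(\alpha+1)/(\beta+1)$. If $\beta>1$, the best bound valid on average has index $-(\alpha+1-\alpha/\beta)$. The optimal constants are explicit, and involve the hidden measure only through its mass on lines through infinity. Every such model can be altered, keeping its margins and all its hidden limit measures, so that the hidden approximation fails. When $\beta>\alpha$ and the approximation is finite, we find the critical polynomial rate of convergence that restores it. Finally, if the approximation is non-zero and of the right order for a model, no estimator is ratio consistent for all such alterations at levels beyond the reach of the empirical frequency.

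\vskip 0.2cm
\noindent{\it Keywords}: Hidden regular variation; hidden angular measure; risk aggregation; rearrangement; risk sets.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $\bZ=(Z^1,\dots,Z^d)$ be a vector of non-negative risks with a regularly varying distribution. Under asymptotic independence, the sum and the maximum of the components have equivalent tails, and the limit measure assigns the value zero to their difference
\begin{equation}\label{defD}
D(y)=P\Big[\sum_i Z^i>y\Big]-P\Big[\max_i Z^i>y\Big]=P\Big[\max_iZ^i\le y<\sum_iZ^i\Big].
\end{equation}
{\it Hidden regular variation} (HRV) \cite{LT,R02,MaR} supplies a second limit measure $\nu$, on the cone $\E^{(2)}$ of points with at least two positive components. Its normalization is $h(t)=P[Z^{(2)}>t]$, the tail of the second largest component. The event in \eqref{defD} lies in $\E^{(2)}$, which suggests the {\it hidden approximation}
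\begin{equation}\label{approx}
D(y)\approx\kappa\,h(y),\qquad \kappa=\nu\Big\{\bx:\max_ix^i\le1<\sum_ix^i\Big\}.
\end{equation}

Mitra and Resnick \cite{MR} develop HRV on nested cones $\E^{(2)}\supset\dots\supset\E^{(d)}$ and estimate each limit through a tail index and a hidden angular measure. One of their two applications \cite[Section 6.2]{MR} is an estimator of $D(y)$ based on an approximation of this type, for $d=2$ and possibly unequal marginal indices. They point out that the risk set is not relatively compact in $\E^{(2)}$ and proceed on the assumption that it has finite measure. They also show by example that a hidden measure can charge lines through infinity \cite[Section 4.4]{MR}. We ask how far this application can be taken when the margins are tail equivalent, and find that the lines through infinity govern the answer.

Expansions of $D$ are known when more is assumed about the dependence. For independent risks with tail index $\alpha$ and smooth tails, $D$ has index $-\min(2\alpha,\alpha+1)$ \cite{OW,BM}. Kortschak \cite{K} and Yang and Zhang \cite{YZ} treat classes of tail independent risks, and Das and Kratz \cite{DK} assume multivariate second order regular variation. In \cite{YZ} the copula is bivariate and smooth, and the passage from the hidden limit to the sum uses a condition that makes a neighborhood of the axes negligible. Das and Fasen-Hartmann \cite{DF} use a similar condition for the marginal expected shortfall. For $\alpha=1$, Liu \cite{L} transfers hidden limits to sums under boundary hypotheses. That paper also notes that rates for rectangles do not fix the rate for the sum, the example being independence, where $\kappa=\infty$. Our concern is the worst case over all laws with given margins and given hidden limits, and the exact point at which \eqref{approx} becomes true.

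Call $\tilde\bZ$ a {\it twin} of $\bZ$ if each component and each ordered component has the same law as for $\bZ$, and $\tilde\bZ$ has the scaling function and limit measure of $\bZ$ on every cone $\E^{(l)}$ on which $\bZ$ is regularly varying. Twins thus agree in all the indices and angular measures of \cite{MR}. Assume that the marginal densities are asymptotically proportional and regularly varying with tail index $\alpha$, and that HRV holds on $\E^{(2)}$ with index $\beta$. We prove the following, in any dimension.

\begin{enumerate}[(a)]
\item $D$ is bounded by an explicit function of index $-\beta(\alpha+1)/(\beta+1)$, with a constant that some twin attains. The constant vanishes iff $\nu$ has no mass on lines through infinity, and even then no smaller order bounds all twins. In particular, every $\bZ$ has a twin for which $D/h$ is unbounded (Theorem \ref{every}).
\item The approximation \eqref{approx} holds on average over $y$, for all twins, iff $\beta<1$. For $\beta>1$ the sharp bound on average has index $-(\alpha+1-\alpha/\beta)$, again with an explicit constant, and some twin has $D/h\to\infty$ (Theorem \ref{most}).
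\item Let $\beta>\alpha$ and $\kappa<\infty$. A relative error $t^{-\rho+o(1)}$ in the hidden limit, with pure power normalization, guarantees \eqref{approx} iff $(\beta+\rho)(\alpha+1-\beta)>\beta$. It guarantees \eqref{approx} on average iff $(\beta+\rho)(\alpha+1-\beta)>\alpha$ (Theorem \ref{rates}).
\item Let $\kappa>0$ and $D=O(h)$. From a sample of size $n$, $D(y_n)$ can be estimated with relative error tending to zero under every twin iff $nh(y_n)\to\infty$, and then the empirical frequency suffices (Theorem \ref{estimation}).
\end{enumerate}
For $\beta>\alpha$, the bounds in (a) and (b) decay more slowly, by a power of $y$, than the order $y^{-\min(\beta,\alpha+1)}$ that the independent case would suggest.

Two classical ideas enter the proofs. One is the bound of Makarov \cite{M} and R\"uschendorf \cite{Ru} for a sum of two variables at a single level, with its antitone extremal coupling. The other is the extremality of comonotone variables for stop-loss transforms \cite{MN}. We apply them to the largest component and the sum of the others. The additional work is to find which part of the law can be rearranged without disturbing any margin or any hidden limit. To first order, it is the part that converges to the lines through infinity.

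\subsection{Outline}
Section \ref{notation} fixes notation and assumptions. Section \ref{sec:twins} evaluates $\kappa$, gives an example and introduces two constructions of twins. Sections \ref{sec:every} and \ref{sec:most} contain the sharp bounds. Rates of convergence are treated in Section \ref{sec:rates} and estimation in Section \ref{sec:est}. Section \ref{sec:concl} discusses the scope of the results. The two constructions are carried out in the appendices.

\subsection{Notation}\label{notation}

\subsubsection{\bf Vectors and cones}
As in \cite{MR}, $x^i$ is the $i$-th component of $\bx$, $x^{(l)}$ is its $l$-th largest component, $\E^{(l)}=\{\bx\in[0,\infty]^d:x^{(l)}>0\}$ and $\E=\E^{(1)}$. The compact subsets of $\E^{(l)}$ are the closed sets on which $x^{(l)}$ is bounded away from zero. We take $d\ge2$ and $\bZ\in[0,\infty)^d$, and write
\[
M=Z^{(1)},\quad V=Z^{(2)},\quad T=\sum_iZ^i,\quad W=T-M,\quad W_i=T-Z^i .
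\]
Thus $V\le W\le(d-1)V$ and $D(y)=P[M\le y<M+W]$. Let $I$ be the least index with $Z^I=M$. A tilde marks quantities that belong to a twin.

\subsubsection{\bf Standing assumptions}
Let $RV_\gamma$ be the class of regularly varying functions of index $\gamma$. We use uniform convergence, Potter's bounds, Karamata's theorem and asymptotic inversion freely \cite[Section 1.5]{BGT}. Put $\bar F(y)=\sum_iP[Z^i>y]$ and $h(t)=P[V>t]$. {\it All results assume the following.}
\begin{enumerate}
\item[(A1)] On some half-line $(y_0,\infty)$ each $Z^i$ has a density $f_i$. The sum $f=\sum_if_i$ is in $RV_{-\alpha-1}$ with $\alpha>0$, and $f_i/f\to c_i>0$.
\item[(A2)] $h\in RV_{-\beta}$, $h=o(\bar F)$, and $P[\bZ/t\in\cdot\,]/h(t)$ converges vaguely on $\E^{(2)}$ to a Radon measure $\nu$.
\end{enumerate}
Then $\beta\ge\alpha$, and $\bZ$ has HRV on $\E^{(2)}$ in the standard sense of \cite{MR}, with $\alpha^{(2)}=\beta$ and $\nu^{(2)}=\nu$. The assumptions survive multiplication of the components by positive constants, so weighted sums are covered.

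By \cite[Proposition 3.1]{MR}, in the coordinates $(r,\bt)=(x^{(2)},\bx/x^{(2)})$,
\begin{equation}\label{polar}
\nu(dr,d\bt)=\beta r^{-\beta-1}dr\,S(d\bt),
\end{equation}
where the hidden angular measure $S$ is a probability measure on $\{\bt:\theta^{(2)}=1\}$. We measure the mass on lines through infinity by
\begin{equation}\label{defw}
w_i=\nu\Big\{\bx:x^i=\infty,\ \sum_{j\ne i}x^j>1\Big\}=\int_{\{\theta^i=\infty\}}\Big(\sum_{j\ne i}\theta^j\Big)^{\beta}S(d\bt).
\end{equation}
For $d=2$, these are the masses of $S$ at $(\infty,1)$ and $(1,\infty)$.

\subsubsection{\bf Two scales}
Define $s\in RV_{(\alpha+1)/(\beta+1)}$ and $q\in RV_{\alpha/\beta}$, up to asymptotic equivalence, by
\[
h(s(y))\sim f(y)s(y),\qquad h(q(y))\sim\bar F(y).
\]
Then $fs$ has index $-\beta(\alpha+1)/(\beta+1)$ and $fq$ has index $-(\alpha+1-\alpha/\beta)$. Since $h=o(\bar F)$ and $yf(y)\sim\alpha\bar F(y)$,
\begin{equation}\label{scales}
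s(y)=o(y),\qquad q(y)=o(y),\qquad h=o(fs),\qquad\text{and}\quad h=o(fq)\ \text{ if }\beta>1.
\end{equation}
The last relation holds because $th(t)$ has negative index, so that $yh(y)=o(qh(q))=o(yfq)$.

\section{The hidden approximation and twins}\label{sec:twins}

\subsection{A moment condition}
The part of $D$ that lies near the axes is
\[
D_\delta(y)=P[M\le y<T,\ V\le\delta y],\qquad\delta>0 .
\]

\begin{prop}\label{kappa}
The constant $\kappa$ is finite iff
\begin{equation}\label{moment}
\int_{\{\theta^{(1)}<\infty\}}(\theta^{(1)})^{\beta-1}S(d\bt)<\infty,
\end{equation}
which is always so if $\beta\le1$. In all cases,
\begin{equation}\label{bulk}
\lim_{\delta\downarrow0}\lim_{y\to\infty}\frac{D(y)-D_\delta(y)}{h(y)}=\kappa,
\qquad\text{and hence}\qquad\liminf_{y\to\infty}\frac{D(y)}{h(y)}\ge\kappa .
\end{equation}
\end{prop}

\begin{proof}
By \eqref{polar}, $\kappa$ is the $S$-integral of $(\sum_i\theta^i)^\beta-(\theta^{(1)})^\beta$ over $\{\theta^{(1)}<\infty\}$. As $\theta^{(1)}\ge1$ and $1\le\sum_i\theta^i-\theta^{(1)}\le d-1$, the integrand lies between two positive multiples of $(\theta^{(1)})^{\beta-1}$. The set $\{x^{(1)}\le1<\sum_ix^i,\ x^{(2)}>\delta\}$ is relatively compact. Its boundary meets each ray in at most three points and so is $\nu$-null. Now use (A2) and monotone convergence.
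\end{proof}

So \eqref{approx} can err, asymptotically, only by understating the risk. We say that it {\it holds in mean} if $\kappa<\infty$ and
\begin{equation}\label{mean}
\frac1Y\int_Y^{2Y}\Big|\frac{D(y)}{h(y)}-\kappa\Big|\,dy\to0\qquad(Y\to\infty).
\end{equation}
When $\kappa<\infty$, \eqref{bulk} shows that \eqref{mean} follows from
\begin{equation}\label{meancrit}
\lim_{\delta\downarrow0}\limsup_{Y\to\infty}\frac1{Yh(Y)}\int_Y^{2Y}D_\delta(y)\,dy=0 .
\end{equation}

\begin{ex}\label{ex}
We use a mixture of power curves, like those in \cite[Section 4.4]{MR}. Let $R$ be Pareto(1) and $\alpha<\beta<b$. Let $\bZ$ be one of
\[
(R^{1/\beta},R^{1/\beta}),\qquad(R^{1/\alpha},R^{1/b}),\qquad(R^{1/b},R^{1/\alpha}),
\]
chosen with equal probabilities independently of $R$. Then $h(t)\sim t^{-\beta}/3$, $S$ is the point mass at $(1,1)$, and $\kappa=2^\beta-1$. However,
\[
D(y)=\tfrac13\kappa y^{-\beta}+\big(\tfrac23\alpha+o(1)\big)y^{-\alpha-1+\alpha/b}.
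\]
For $(\alpha,\beta,b)=(1,3/2,7/4)$ the true order is $y^{-10/7}$, while \eqref{approx} gives $y^{-3/2}$.
\end{ex}

\subsection{Replacing the largest component}
A twin satisfies (A1) and (A2) with the same $f_i$, $h$ and $S$. All our twins come from the next lemma. We enlarge the probability space whenever extra randomness is needed.

\begin{lem}\label{replace}
Let $\tilde M\ge V$ be a finite random variable, and form $\tilde\bZ$ from $\bZ$ by replacing $Z^I$ with $\tilde M$. Suppose that
\begin{enumerate}[{\rm(a)}]
\item $(I,\tilde M)$ has the same law as $(I,M)$;
\item for all $K,\eta>0$ there is $v$ such that $P[\tilde M\ne M,\ M\wedge\tilde M\le KV\mid\bZ]\le\eta$ almost surely on $\{V>v\}$.
\end{enumerate}
Then $\tilde\bZ$ is a twin of $\bZ$, and $\tilde D(y)=P[\tilde M\le y<\tilde M+W]$.
\end{lem}

\begin{proof}
We have $\tilde Z^{(1)}=\tilde M$ and $\tilde Z^{(l)}=Z^{(l)}$ for $l\ge2$. Also
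\[
P[\tilde Z^i\in\cdot\,]=P[I=i,\tilde M\in\cdot\,]+P[I\ne i,Z^i\in\cdot\,]=P[Z^i\in\cdot\,].
\]
Since $h=o(\bar F)$, the margins determine regular variation on $\E$.

Let $l\ge2$ and let $\phi\ge0$ be continuous with compact support in $\E^{(l)}$. It extends continuously to the compact space $[0,\infty]^d$ and vanishes on $\{x^{(l)}\le\delta\}$ for some $\delta>0$. Let $\omega(u)$ be the largest change in $\phi$ when a single component moves within $[u,\infty]$. Then $\omega(u)\to0$ as $u\to\infty$. For $\delta t>v$, condition (b) and $V\ge Z^{(l)}$ give
\[
|E\phi(\tilde\bZ/t)-E\phi(\bZ/t)|\le\big(\omega(K\delta)+\eta\sup\phi\big)P[Z^{(l)}>\delta t].
\]
The left side is therefore $o(P[Z^{(l)}>\delta t])$, and any regular variation of $\bZ$ on $\E^{(l)}$ passes unchanged to $\tilde\bZ$.
\end{proof}

\subsection{Two constructions}
The first construction works for every $S$. It pairs values of $M$ in a prescribed interval $J_k$ with values of $V$ above a prescribed $s_k$, and draws on only a vanishing fraction of the hidden tail. Here $\|\cdot\|$ is the total variation norm. In applications we discard finitely many $k$ without comment.

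\begin{prop}\label{exchange}
Let $J_k=(a_k,a_k']\subset(y_0,\infty)$ be disjoint bounded intervals. Let $s_k\to\infty$ and $s_k=o(a_k)$, and suppose that
\begin{equation}\label{budget}
e(t):=\sum_{k:\,s_k\ge t}\int_{J_k}f=o(h(t)).
\end{equation}
Put $c=\frac14\min_ic_i$. There are $k_0$ and signed measures $\Delta_k$, $k\ge k_0$, each with bounded support and with $\|\Delta_k\|\le2\int_{J_k}f$, such that the following hold.
\begin{enumerate}[{\rm(i)}]
\item For every $\cN\subset\{k_0,k_0+1,\dots\}$, the measure $P_\cN=P[\bZ\in\cdot\,]+\sum_{k\in\cN}\Delta_k$ is the law of a twin.
\item If $k\in\cN$ and $J\subset J_k\cap[y-s_k,y]$ is an interval, this twin has $\tilde D(y)\ge c\int_Jf-h(a_k)$.
\item $\sum_k|\Delta_k|\{\bx:x^{(2)}>t\}\le2e(t/\log t)$ for large $t$.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Except in Section \ref{sec:est}, we take $\cN$ to consist of all $k\ge k_0$.

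The second construction rearranges all the mass that converges to the lines through infinity. Put
\begin{align}
K_1&=\sum_i\inf_{x>0}\big(c_ix+w_ix^{-\beta}\big)=\frac{\beta+1}{\beta^{\beta/(\beta+1)}}\sum_ic_i^{\beta/(\beta+1)}w_i^{1/(\beta+1)},\label{K1}\\
K_2&=\sum_ic_i^{1-1/\beta}w_i^{1/\beta}.\label{K2}
\end{align}

\begin{prop}\label{rearrange}
Some twin has $\limsup_{y\to\infty}\tilde D/(fs)\ge K_1$. If $\beta>1$, some twin has $\tilde D/(fq)\to K_2$.
\end{prop}

\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\subsection{Lines through infinity}
The constants $w_i$ enter the proofs through two relations:
\begin{align}
\lim_{L\to\infty}\limsup_{t\to\infty}\frac{P[Z^i\ge LW_i,\ W_i>t]}{h(t)}&\le w_i,\label{wupper}\\
\liminf_{t\to\infty}\frac{P[Z^i>LW_i,\ W_i>t]}{h(t)}&\ge w_i\qquad(L\ge1).\label{wlower}
\end{align}
To see them, write $u=\sum_{j\ne i}x^j$. For $L\ge1$ the sets $\{x^i\ge Lu,\ u\ge1\}$ are compact in $\E^{(2)}$, and they decrease to $\{x^i=\infty,\ u\ge1\}$. The open set $\{x^i>Lu,\ u>1\}$ contains $\{x^i=\infty,\ 1<u<\infty\}$. By \eqref{polar}, both of the sets on which $x^i=\infty$ have measure $w_i$. The portmanteau theorem gives \eqref{wupper} and \eqref{wlower}.

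\section{Bounds valid at every level}\label{sec:every}

\begin{thm}\label{every}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{enumerate}[{\rm(i)}]
\item We have
\[
\limsup_{y\to\infty}\frac{D(y)}{f(y)s(y)}\le K_1,
\]
and equality holds for some twin.
\item For every positive function $g=o(fs)$, some twin has $\limsup_{y\to\infty}\tilde D(y)/g(y)=\infty$. This applies in particular to $g=h$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Fix $L\ge1$ and $x_1,\dots,x_d>0$, and write $s=s(y)$. Observe that
\begin{equation}\label{split}
T>y\ \text{ and }\ W\le\frac y{L+1}\qquad\text{imply}\qquad M>\frac{Ly}{L+1}\ge LW .
\end{equation}
If $I=i$ and $M\le y<T$, then either $y-x_is<Z^i\le y$ or $W_i>x_is$. Therefore
\[
D(y)\le P\Big[W>\frac y{L+1}\Big]+\sum_i\Big(P[y-x_is<Z^i\le y]+P[Z^i\ge LW_i,\ W_i>x_is]\Big).
\]
The first term is $O(h(y))=o(fs)$. Since $s=o(y)$, we have $P[y-x_is<Z^i\le y]\sim c_ix_ifs$. Also $h(x_is)\sim x_i^{-\beta}fs$. Let $y\to\infty$ and then $L\to\infty$. By \eqref{wupper},
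\[
\limsup_{y\to\infty} \frac{D}{fs}\le\sum_i(c_ix_i+w_ix_i^{-\beta}).
\]
Minimizing over the $x_i$ gives the bound. It applies to every twin, so Proposition \ref{rearrange} gives equality for one of them.

(ii) By \eqref{scales} we can choose $y_k\ge2y_{k-1}$ so that, with $s_k=s(y_k)$,
\[
s_k\le y_k/2,\qquad g(y_k)+h(y_k/2)\le4^{-k}f(y_k)s_k .
\]
Let $J_k=(y_k-2^{-k}s_k,y_k]$. Then $\int_{J_k}f\sim2^{-k}h(s_k)$, so
\[
e(t)=O\Big(h(t)\sum_{k:\,s_k\ge t}2^{-k}\Big)=o(h(t)).
\]
Proposition \ref{exchange} yields a twin with $\tilde D(y_k)\ge(c+o(1))2^{-k}f(y_k)s_k$. Hence $\tilde D(y_k)/g(y_k)\to\infty$.
\end{proof}

\begin{rem}
The constant $K_1$ vanishes iff $S\{\theta^{(1)}=\infty\}=0$. This is the standing assumption of \cite[Section 4]{MR}, and it is automatic if HRV is defined without points at infinity, as in \cite{DMR}. In that case $D=o(fs)$, and by (ii) nothing more can be said. No condition on the hidden limit measures, on any of the cones $\E^{(l)}$, is enough to give $D=O(h)$.
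\end{rem}

\section{Bounds valid on average}\label{sec:most}

The twins above have large $\tilde D$ along a sparse sequence of levels. Whether the error can persist at all levels depends on $\beta$.

\begin{thm}\label{most}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{enumerate}[{\rm(i)}]
\item If $\beta<1$, the hidden approximation holds in mean.
\item If $\beta=1$, there are a twin and a set $A$ with $\limsup_{Y\to\infty}Y^{-1}\mathrm{Leb}(A\cap(Y,2Y])\ge1/2$ such that $\tilde D(y)/h(y)\to\infty$ as $y\to\infty$ in $A$.
\item If $\beta>1$, then
\begin{equation}\label{avgbound}
\liminf_{y\to\infty}\frac{D(y)}{f(y)q(y)}\le\limsup_{y\to\infty}\frac{\int_y^\infty D}{\int_y^\infty fq}\le K_2,
\end{equation}
and some twin has $\tilde D/(fq)\to K_2$. For every positive $g=o(fq)$, in particular for $g=h$, some twin has $\tilde D/g\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Here $\kappa<\infty$ by Proposition \ref{kappa}. The levels $y$ with $M\le y<T$ form an interval of length $W\le dV$. By Fubini's and Karamata's theorems,
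\[
\int_Y^{2Y}D_\delta\le d\,E[V;V\le2\delta Y]\le d\int_0^{2\delta Y}h\sim\frac{d(2\delta)^{1-\beta}}{1-\beta}\,Yh(Y).
\]
This gives \eqref{meancrit}.

(ii) We work in stages $N=2,4,8,\dots$, at levels $Y=Y_N$, each at least twice the previous one. Cut $(Y,2Y]$ into $N^2$ equal blocks, and cut the $j$-th block into $2^j$ cells of length $\ell_j=2^{-j}Y/N^2$. At the left end of each cell place an interval of length $Nh(Y)/f(Y)$. These intervals are the $J_k$, and $s_k$ is the length of the cell containing $J_k$.

For fixed $N$ and $Y\to\infty$, we have $h(Y)/f(Y)=o(Y)$ and $h(\ell_j)\sim2^jN^2h(Y)$. So we can take $Y_N$ large enough that each interval lies in the left half of its cell and
\[
\ell_j\ge N,\qquad h(\ell_j)\ge2^{j-1}N^2h(Y)\qquad(1\le j\le N^2).
\]
Then $s_k\to\infty$ and $s_k=o(a_k)$. The integral of $f$ over each interval of stage $N$ lies between two fixed positive multiples of $Nh(Y)$.

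If $j$ is the last block of stage $N$ with $\ell_j\ge t$, that stage contributes to $e(t)$ at most
\[
O(2^jNh(Y))=O(h(\ell_j)/N)=O(h(t)/N).
\]
Only stages with $Y_N\ge t$ contribute, and $1/N$ is summable over the stages. Thus \eqref{budget} holds. Let $A$ be the union of the right halves of the cells. Proposition \ref{exchange}(ii) gives $\tilde D(y)\ge(c'N-1)h(Y)$ on $A\cap(Y,2Y]$ for large $N$, with a fixed $c'>0$.

(iii) By Karamata's theorem,
\begin{equation}\label{karamata}
\int_y^\infty fq\sim\frac\beta{\beta-1}\,q(y)\bar F(y).
\end{equation}
Fix $L\ge1$ and $x_i>0$, and write $q=q(y)$. We have $\int_y^\infty D\le E[W;T>y]$. By \eqref{split} and the inequality $W_i\le x_iq+(W_i-x_iq)_+$, this is at most
\[
E\Big[W;W>\frac y{L+1}\Big]+\sum_i\Big(x_iq\,P\Big[Z^i>\frac{Ly}{L+1}\Big]+\int_{x_iq}^\infty P[Z^i\ge LW_i,\ W_i>t]\,dt\Big).
\]
The first term is $O(yh(y))=o(q\bar F)$. Let $y\to\infty$ and then $L\to\infty$. By \eqref{wupper},
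\[
\limsup_{y\to\infty}\frac{\int_y^\infty D}{q\bar F}\le\sum_i\Big(c_ix_i+\frac{w_ix_i^{1-\beta}}{\beta-1}\Big).
\]
The infimum of the right side is $\beta K_2/(\beta-1)$. With \eqref{karamata} this proves the second inequality in \eqref{avgbound}, and the first is immediate. Proposition \ref{rearrange} provides the twin with limit $K_2$.

Finally let $g=o(fq)$. By \eqref{scales} there is a function $\sigma\to\infty$ with $\sigma=o(q)$ and $g+h=o(f\sigma)$. Take
\begin{equation}\label{dense}
J_k=(2^k,2^{k+1}],\qquad s_k=\sup\{\sigma(y):2^k<y\le2^{k+2}\}.
\end{equation}
Then $s_k=o(q(2^k))$. If $k$ is the first index with $s_k\ge t$, then
\[
e(t)\le\bar F(2^k)\sim h(q(2^k))=o(h(s_k))=o(h(t)).
\]
For large $k$ and $y\in J_{k+1}$, at least half of $(y-\sigma(y),y]$ lies in one of $J_k$ and $J_{k+1}$, and $\sigma(y)\le s_k\wedge s_{k+1}$. Proposition \ref{exchange}(ii) gives
\begin{equation}\label{denselower}
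\tilde D(y)\ge\tfrac c3f(y)\sigma(y)-h(y/4)\qquad\text{for all large }y .
\end{equation}
Hence $\tilde D/g\to\infty$.
\end{proof}

The two scales correspond to the two usual risk measures. For small $p$, put $\VaR_p(X)=\inf\{z:P[X>z]\le p\}$ and $\ES_p(X)=p^{-1}\int_0^p\VaR_u(X)\,du$.

\begin{cor}
Let $y_p=\VaR_p(M)$. Then
\[
\limsup_{p\downarrow0}\frac{\VaR_p(T)-\VaR_p(M)}{s(y_p)}\le K_1,
\]
and if $\alpha>1$,
\[
\limsup_{p\downarrow0}\frac{\ES_p(T)-\ES_p(M)}{q(y_p)}\le\frac{\beta K_2}{\beta-1}.
\]
Each bound is attained by some twin.
\end{cor}

\begin{proof}
As $P[M>y]=\bar F(y)+O(h(y))$, for fixed $x>0$ and $z=y+(x+o(1))s(y)$ we have
\[
P[T>z]=P[M>y]-(x+o(1))f(z)s(z)+D(z).
\]
For the upper bound take $y=y_p$ and $x>K_1$. For attainment when $K_1>0$, take $x<K_1$, let $z$ run through levels at which $\tilde D/(fs)\to K_1$, and put $y=z-xs(z)$ and $p=P[M>y]$.

Next, $\ES_p(X)$ is the minimum over $z$ of $z+p^{-1}E(X-z)_+$, attained at $\VaR_p(X)$ \cite{RU}. So the difference of the shortfalls lies between $p^{-1}\int_{\VaR_p(T)}^\infty D$ and $p^{-1}\int_{y_p}^\infty D$. Since $\VaR_p(T)\sim y_p$ and $p\sim\bar F(y_p)$, Theorem \ref{most}(iii) and \eqref{karamata} finish the proof.
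\end{proof}

\section{Deciding validity from a rate of convergence}\label{sec:rates}

A second order condition limits the amount of mass that a twin can move. Fix $\lambda,\rho>0$ and consider the condition
\begin{equation}\label{rate}
\sup_{u\ge t}\Big|P[V>t,\ M>u]-\lambda\,\nu\{x^{(2)}>t,\ x^{(1)}>u\}\Big|=O(t^{-b})\quad\text{for every }b<\beta+\rho .
\end{equation}
It implies $h(t)\sim\lambda t^{-\beta}$. Example \ref{ex}, with third parameter $\beta+\rho$, shows that it can hold for any $\beta>\alpha$ and $\rho>0$.

\begin{thm}\label{rates}
Assume {\rm(A1)}, {\rm(A2)}, $\beta>\alpha$, $\kappa<\infty$ and \eqref{rate}. Put $\xi=\alpha+1-\beta$.
\begin{enumerate}[{\rm(i)}]
\item If $(\beta+\rho)\xi>\beta$, then $D/h\to\kappa$. Otherwise, some twin satisfies \eqref{rate} and has $\limsup\tilde D/h=\infty$.
\item If $(\beta+\rho)\xi>\alpha$, the hidden approximation holds in mean. Otherwise, some twin satisfies \eqref{rate} and has $\tilde D/h\to\infty$.
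\end{enumerate}
\end{thm}

\begin{proof}
Let $\delta\le1/(4d)$. Taking differences in \eqref{rate} gives, uniformly in $u'>u\ge2t$,
\begin{equation}\label{shell}
P[t<V\le2t,\ u<M\le u']=\lambda\,\nu\{t<x^{(2)}\le2t,\ u<x^{(1)}\le u'\}+O(t^{-b}).
\end{equation}

{\bf Step 1:} Suppose $(\beta+\rho)\xi>\beta$. Choose $b\in(0,\beta+\rho)$ and $\zeta$ with $\beta/b<\zeta<\xi$, and put $t_j=2^jy^\zeta$ for $j\ge0$. On $\{M\le y<T\}$ we have $M>y-dV$. The part of $D_\delta(y)$ with $V\le t_0$ is therefore $O(f(y)t_0)=o(y^{-\beta})$.

For each $j$ with $t_j<\delta y$, apply \eqref{shell} with $t=t_j$, $u=y-2dt_j$ and $u'=y$. The sets on the right are disjoint and lie in $yA_\delta$, where
\[
A_\delta=\{x^{(1)}\le1<x^{(1)}+2dx^{(2)},\ x^{(2)}\le2\delta\}.
\]
The errors sum to $O(t_0^{-b})=o(y^{-\beta})$. Hence $\limsup D_\delta/h\le\nu(A_\delta)$. Without its last constraint, $A_\delta$ has measure
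\[
\int_{\{\theta^{(1)}<\infty\}}\big((\theta^{(1)}+2d)^\beta-(\theta^{(1)})^\beta\big)S(d\bt),
\]
which is finite by \eqref{moment}. So $\nu(A_\delta)\to0$ as $\delta\downarrow0$, and \eqref{bulk} gives $D/h\to\kappa$.

{\bf Step 2:} Suppose $(\beta+\rho)\xi>\alpha$. By Theorem \ref{most}(i) we may assume $\beta\ge1$. Choose $b\in(\beta,\beta+\rho)$ with $b\xi>\alpha$, and put $t_j=2^jY^{\alpha/b}$. By Fubini's theorem,
\[
\int_Y^{2Y}D_\delta\le d\,E[V;\ Y/2<M\le2Y,\ V\le2\delta Y].
\]
Apply \eqref{shell} for each $t_j<2\delta Y$, and use $b>1$ and the homogeneity of $\nu$. The expectation is at most
\[
t_0\bar F(Y/2)+O(t_0^{1-b})+2\lambda Y^{1-\beta}\int x^{(2)}1_{\{1/2<x^{(1)}\le2,\ x^{(2)}\le4\delta\}}\,\nu(d\bx).
\]
The first two terms are at most $Y^{\alpha/b-\alpha+o(1)}=o(Y^{1-\beta})$. Without the constraint on $x^{(2)}$, the integral is a constant multiple of the one in \eqref{moment}. It therefore tends to zero with $\delta$, and \eqref{meancrit} follows.

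{\bf Step 3:} For the converses put $\sigma(y)=(1+h(y)/f(y))\log y$. This function tends to infinity, is regularly varying with index $\max(\xi,0)<1$, and satisfies $h=o(f\sigma)$. For (i) take $s_k=\sigma(2^k)$ and $J_k=(2^k-s_k,2^k]$. For (ii) take $J_k$ and $s_k$ from \eqref{dense}.

If $\xi\le0$, then $s_k=2^{o(k)}$, and in both cases $e(t)$ decays faster than every power. If $\xi>0$, then $s_k\ge t$ forces $2^k\ge t^{1/\xi-o(1)}$. Moreover, $\int_{J_k}f$ is $2^{-k(\beta+o(1))}$ in case (i) and $2^{-k(\alpha+o(1))}$ in case (ii). So $e(t)$ is at most $t^{-\beta/\xi+o(1)}$ and $t^{-\alpha/\xi+o(1)}$, respectively.

In either case, failure of the stated inequality gives $e(t)\le t^{-\beta-\rho+o(1)}$. Proposition \ref{exchange} applies, and by its part (iii) the twin satisfies \eqref{rate}. Its part (ii) gives $\tilde D(2^k)/h(2^k)\to\infty$ in case (i), and \eqref{denselower} in case (ii).
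\end{proof}

\begin{rem}
For $\alpha=1$ and $\beta=3/2$, the approximation is guaranteed at all large levels iff $\rho>3/2$, and in mean iff $\rho>1/2$. If $\beta\ge\alpha+1$, no polynomial rate is enough. On $\{x^{(2)}>t\}$, the laws built in Step 3 are within $t^{-\beta-\rho+o(1)}$ of the law of $\bZ$ in total variation. So the critical values do not change if \eqref{rate} is strengthened to a bound in total variation.
\end{rem}

\section{Estimation of the probability of the risk set}\label{sec:est}

A motive for the semi-parametric estimators of \cite{MR} is that they give non-zero answers at levels where an empirical frequency is zero. For the risk set in \eqref{defD}, HRV alone cannot justify such extrapolation by any method. The estimators below may use complete knowledge of the margins, of $h$ and of all hidden limit measures. The failure occurs under one fixed law, which does not vary with $n$.

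\begin{thm}\label{estimation}
Assume {\rm(A1)}, {\rm(A2)}, $\kappa>0$ and $D=O(h)$. Let $y_n\to\infty$, and suppose we observe $n$ iid copies of an unknown twin of $\bZ$. There are estimators $\hat D_n$ with
\begin{equation}\label{consistent}
\hat D_n/\tilde D(y_n)\stackrel P\to1\qquad\text{under every twin}
\end{equation}
iff $nh(y_n)\to\infty$. In that case the empirical frequency satisfies \eqref{consistent}.
\end{thm}

\begin{proof}
The empirical frequency is unbiased, with relative variance at most $1/(n\tilde D(y_n))$. If $nh(y_n)\to\infty$, this tends to zero by \eqref{bulk}.

For the converse we randomize over infinitely many perturbations, a standard device for lower bounds \cite[Chapter 7]{DGL}. Suppose $\liminf nh(y_n)<\infty$. Choose $n_k\uparrow\infty$ so that, with $z_k=y_{n_k}$ and $s_k=s(z_k)$,
\[
\sup_kn_kh(z_k)<\infty,\qquad z_{k+1}\ge2z_k,\qquad h(z_k)\le2^{-k}h(s_k).
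\]
Let $D\le Ch$ at large levels, and choose $C'$ with $cC'-1>4(C+1)$. Put
\[
J_k=\big(z_k-C'h(z_k)/f(z_k),\ z_k\big].
\]
Then $\int_{J_k}f\sim C'h(z_k)$, condition \eqref{budget} holds, and $J_k\subset[z_k-s_k,z_k]$ for large $k$. Apply Proposition \ref{exchange}, and write $D^\cN$ for the function \eqref{defD} under $P_\cN$.

Each $\Delta_k$ has bounded support, and $\|\Delta_k\|=O(h(z_k))\to0$. So there is an infinite set $\mathcal K$ of large indices with two properties for every $k\in\mathcal K$. The $\Delta_j$ with $j\in\mathcal K$, $j<k$, are carried by $\{\sum_ix^i\le z_k\}$. Those with $j\in\mathcal K$, $j>k$, have total norm at most $h(z_k)$. For $\cN\subset\mathcal K$ and $k\in\mathcal K$ it follows that
\[
D^\cN(z_k)\le(C+1)h(z_k)\ \text{ if }k\notin\cN,\qquad
D^\cN(z_k)\ge4(C+1)h(z_k)\ \text{ if }k\in\cN .
\]

Given any estimators, let $\epsilon_k(\cN)$ be the probability under $P_\cN$ that $|\hat D_{n_k}/D^\cN(z_k)-1|>1/2$. Samples of size $n_k$ from $P_{\cN\cup\{k\}}$ and $P_{\cN\setminus\{k\}}$ can be coupled to coincide with probability at least $(1-\|\Delta_k\|)^{n_k}$, which is bounded below by some $\epsilon>0$. No number is within relative error $1/2$ of both targets, so
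\[
\epsilon_k(\cN\cup\{k\})+\epsilon_k(\cN\setminus\{k\})\ge\epsilon .
\]
Now select $\cN\subset\mathcal K$ by independent fair coin tosses. Then $E\epsilon_k(\cN)\ge\epsilon/2$ for all $k\in\mathcal K$. By bounded convergence, $\epsilon_k(\cN)$ cannot tend to zero for every $\cN$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

The two risk regions of \cite[Section 6]{MR} behave very differently. The corrections for the event that some risk is large involve relatively compact sets, and HRV determines them. The correction for a sum can be dominated by points whose largest component is just below $y$ and whose second component has order $s(y)$ or $q(y)$. The hidden limit sees these points only on its lines through infinity.

Other norms interpolate between the two regions. Applying the results to the $p$-th powers of the components shows that the sharp bound for $P[M\le y<\|\bZ\|_p]$ has index $-\beta(\alpha+p)/(\beta+p)$, and that the transition in Theorem \ref{most} occurs at $\beta=p$.

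We have treated only tail equivalent margins, and have not determined the sharp bounds when the marginal indices differ. For $\beta=1$, Theorem \ref{most} shows that convergence in mean can fail, but it does not give a sharp order. Our twins need not belong to any smooth copula family, so they are consistent with the expansions in \cite{K,YZ,L}. They show that hypotheses beyond HRV cannot be dispensed with in results of that kind, even when $S$ is a point mass.

\begin{thebibliography}{99}

\bibitem{BM} Ph.~Barbe and W.~P. McCormick. Asymptotic expansions of convolutions of regularly varying distributions. {\it J. Aust. Math. Soc.}, 78:339--371, 2005.

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. {\it Regular Variation}. Cambridge University Press, 1987.

\bibitem{DF} B.~Das and V.~Fasen-Hartmann. Risk contagion under regular variation and asymptotic tail independence. {\it J. Multivariate Anal.}, 165:194--215, 2018.

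\bibitem{DK} B.~Das and M.~Kratz. Risk concentration under second order regular variation. {\it Extremes}, 23:381--410, 2020.

\bibitem{DMR} B.~Das, A.~Mitra and S.~I. Resnick. Living on the multidimensional edge: seeking hidden risks using regular variation. {\it Adv. in Appl. Probab.}, 45:139--163, 2013.

\bibitem{DGL} L.~Devroye, L.~Gy\"orfi and G.~Lugosi. {\it A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{K} D.~Kortschak. Second order tail asymptotics for the sum of dependent, tail-independent regularly varying risks. {\it Extremes}, 15:353--388, 2012.

\bibitem{LT} A.~W. Ledford and J.~A. Tawn. Statistics for near independence in multivariate extreme values. {\it Biometrika}, 83:169--187, 1996.

\bibitem{L} T.~Liu. Copula geometry and second-order calibration of heavily right aggregation. arXiv:2609.29658, 2026.

\bibitem{M} G.~D. Makarov. Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. {\it Theory Probab. Appl.}, 26:803--806, 1981.

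\bibitem{MaR} K.~Maulik and S.~I. Resnick. Characterizations and examples of hidden regular variation. {\it Extremes}, 7:31--67, 2004.

\bibitem{MN} I.~Meilijson and A.~N\'adas. Convex majorization with an application to the length of critical paths. {\it J. Appl. Probab.}, 16:671--677, 1979.

\bibitem{MR} A.~Mitra and S.~I. Resnick. Hidden regular variation: detection and estimation. arXiv:1001.5058, 2010.

\bibitem{OW} E.~Omey and E.~Willekens. Second order behaviour of the tail of a subordinated probability distribution. {\it Stochastic Process. Appl.}, 21:339--353, 1986.

\bibitem{R02} S.~I. Resnick. Hidden regular variation, second order regular variation and asymptotic independence. {\it Extremes}, 5:303--336, 2002.

\bibitem{RU} R.~T. Rockafellar and S.~Uryasev. Conditional value-at-risk for general loss distributions. {\it J. Banking Finance}, 26:1443--1471, 2002.

\bibitem{Ru} L.~R\"uschendorf. Random variables with maximum sums. {\it Adv. in Appl. Probab.}, 14:623--632, 1982.

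\bibitem{YZ} F.~Yang and Y.~Zhang. Asymptotics of sum of heavy-tailed risks with copulas. arXiv:2411.09657, 2024.

\end{thebibliography}

\appendix

\section{}\label{appA}

\begin{proof}[Proof of Proposition \ref{exchange}]
We exchange largest components between two events. On the first, $M\in J_k$ and $V\le s_k$. On the second, $V$ is much larger than $s_k$.

{\bf Step 1: The events.} For each fixed $m$, $e(t/m)=o(h(t))$. By a diagonal argument there is a non-decreasing unbounded function $\Lambda\ge1$, with $2\Lambda(t)\le\log t$ for large $t$, such that $e(t/(2\Lambda(t)))=o(h(t))$. Put
\[
t_k=\min\{s_k\Lambda(s_k),\ a_k/2\},
\]
so that $t_k/s_k\to\infty$. If $2t_k\ge t$, then $s_k\ge t/(2\Lambda(t))$. Hence
\begin{equation}\label{e1}
e_1(t):=\sum_{k:\,2t_k\ge t}\int_{J_k}f\le e\big(t/(2\Lambda(t))\big)=o(h(t)).
\end{equation}

We have $h(t)-h(2t)\sim(1-2^{-\beta})h(t)$. So there is $c'>0$ such that, for every large $k$, we can choose an index $i_k$ and a finite $m_k$ for which
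\[
Q_k=\{I=i_k,\ t_k<V\le2t_k,\ M\le m_k\}\qquad\text{has}\qquad P(Q_k)\ge c'h(t_k).
\]
Put
\[
R_k=\{I=i_k,\ M\in J_k,\ V\le s_k\},\qquad\pi_k=\frac{P(R_k)}{2P(Q_k)} .
\]
The $R_k$ are disjoint and $P(R_k)\le\int_{J_k}f$. On $Q_k$ we have $h(t_k)\ge h(V)$ and $2t_k\ge V$. Therefore
\begin{equation}\label{pi}
\sum_{k\ge k_0}\pi_k1_{Q_k}\le\frac{e_1(V)}{2c'h(V)} .
\end{equation}
The left side vanishes unless $V>\inf_{k\ge k_0}t_k$. By \eqref{e1} we can choose $k_0$ so that it never exceeds $1/2$. We also require, for $k\ge k_0$, that $t_k\ge s_k$ and that $f_i\ge2cf$ on $J_k$ for all $i$.

{\bf Step 2: The twin.} Given $\bZ$, make at most one of the following moves, where $k$ ranges over $\cN$.
\begin{itemize}
\item With probability $\frac121_{R_k}$, move {\it down}: draw $\tilde M$ independently from the law of $M$ given $Q_k$.
\item With probability $\pi_k1_{Q_k}$, move {\it up}: draw $\tilde M$ independently from the law of $M$ given $R_k$.
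\end{itemize}
The probabilities sum to at most one. If no move is made, put $\tilde M=M$.

A down move gives $\tilde M>t_k\ge s_k\ge V$, and an up move gives $\tilde M>a_k\ge2t_k\ge V$. The two moves with index $k$ each have total probability $P(R_k)/2$ and occur on $\{I=i_k\}$. They interchange two laws for the largest component, so condition (a) of Lemma \ref{replace} holds.

We check condition (b). After a down move, $M\wedge\tilde M>t_k\ge(t_k/s_k)V$. On $\{V>v\}$ such a move needs $s_k>v$, and for large $v$ this forces $t_k/s_k>K$. By \eqref{e1} and \eqref{pi}, the conditional probability of an up move tends to zero as $V\to\infty$. So $\tilde\bZ$ is a twin.

Let $\Delta_k$ be the change of law caused by the two moves with index $k$. It does not depend on $\cN$, has bounded support, is carried by $\{x^{(2)}\le2t_k\}$, and has norm at most $2P(R_k)$. This proves (i), and (iii) follows from \eqref{e1}.

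{\bf Step 3: The lower bound.} Let $k\in\cN$ and $J\subset J_k\cap[y-s_k,y]$. If $\tilde M\in J$ and $V>s_k$, then $\tilde M\le y<\tilde M+W$.

The up move with index $k$ produces this event with probability $\frac12P(R_k\cap\{M\in J\})$. In addition, the event $\{I=i_k,\ M\in J,\ V>s_k\}$ meets no $R_j$, so on it no move is made with conditional probability at least $1/2$. Adding the two contributions,
\[
\tilde D(y)\ge\tfrac12P[I=i_k,\ M\in J]\ge\tfrac12\big(P[Z^{i_k}\in J]-h(a_k)\big).
\]
The last inequality holds because $Z^{i_k}\in J$ and $I\ne i_k$ imply $V>a_k$. Since $f_{i_k}\ge2cf$ on $J$, (ii) follows.
\end{proof}

\section{}\label{appB}

\begin{proof}[Proof of Proposition \ref{rearrange}]
We isolate events $B_i$ that account for the constants $w_i$, and recouple $Z^i$ and $W_i$ on them.

{\bf Step 1: The events.} Let $L:[0,\infty)\to[1,\infty)$ be continuous, non-decreasing and unbounded. Put $\psi(t)=tL(t)$ and
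\[
B_i=\{Z^i>\psi(W_i)\},\qquad G_i(y)=P[B_i,\ Z^i>y],\qquad H_i(t)=P[B_i,\ W_i>t].
\]
On $B_i$ we have $I=i$ and $W=W_i$, so the $B_i$ are disjoint. We claim that if $L$ grows slowly enough, then
\begin{gather}
H_i(t)=(w_i+o(1))h(t),\qquad L(y)s(y)=o(y),\label{B1}\\
P[B_i^c,\ Z^i>y/d]=o(fs),\quad\text{and also }=o(fq)\text{ if }\beta>1.\label{B2}
\end{gather}

The upper bound on $H_i$ follows from \eqref{wupper}. By \eqref{wlower} and a diagonal argument, there is a non-decreasing unbounded $L_0\ge1$ with
\[
P[Z^i>L_0(t)W_i,\ W_i>t]\ge(w_i-o(1))h(t)\qquad\text{for all }i.
\]
Suppose $L(t^2)\le L_0(t)$ for large $t$. Then the part of this event with $W_i\le t^2$ lies in $B_i$, and the rest has probability at most $h(t^2/d)=o(h(t))$. This gives the first relation in \eqref{B1}. The second can be arranged because $s=o(y)$.

On the event in \eqref{B2} we have $\psi(W_i)>y/d$. Hence $W_i>y/(dL(y))$ and $V>y/(d^2L(y))$. By Potter's bounds the event has probability $O(L(y)^{\beta+1}h(y))$, and \eqref{scales} gives \eqref{B2} for slowly growing $L$.

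By (A1) and \eqref{B2}, for each $x>0$,
\begin{equation}\label{local}
G_i(y)\sim c_i\bar F(y),\qquad G_i(y-xs(y))-G_i(y)\sim c_ixf(y)s(y).
\end{equation}
If $\beta>1$, the second relation also holds with $q$ in place of $s$.

{\bf Step 2: Recoupling.} For $0<u<P(B_i)$ put $G_i^\leftarrow(u)=\inf\{y\ge0:G_i(y)\le u\}$, and define $H_i^\leftarrow$ likewise. Then $G_i^\leftarrow(u)>y$ iff $u<G_i(y)$, and similarly for $H_i$. Since $H_i(t)\le G_i(\psi(t))$ and $\psi$ is continuous,
\begin{equation}\label{order}
G_i^\leftarrow(u)\ge\psi(H_i^\leftarrow(u)).
\end{equation}
Randomizing at atoms, we can define a variable $U$ on $B_i$ such that $P[B_i,\ U\in\cdot\,]$ is Lebesgue measure on $(0,P(B_i))$ and $W_i=H_i^\leftarrow(U)$ almost surely.

Let $\tau_i$ be a map of $(0,P(B_i))$ to itself that preserves Lebesgue measure and satisfies
\begin{equation}\label{admissible}
G_i^\leftarrow(\tau_i(u))\ge\psi(H_i^\leftarrow(u)).
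\end{equation}
Put $\tilde M=G_i^\leftarrow(\tau_i(U))$ on $B_i$, and $\tilde M=M$ off $\bigcup_iB_i$. The law of the largest component on each $B_i$ is unchanged. On these events $M\wedge\tilde M\ge\psi(W)\ge VL(V)$. So Lemma \ref{replace} applies and gives a twin.

{\bf Step 3: The constant $K_2$.} Let $\beta>1$, and take each $\tau_i$ to be the identity, as \eqref{order} permits. Write $q=q(y)$ and $x_i=(w_i/c_i)^{1/\beta}$. The contribution of $B_i$ to $\tilde D(y)$ is the Lebesgue measure of
\[
E_i=\{u\ge G_i(y):\ G_i^\leftarrow(u)+H_i^\leftarrow(u)>y\}.
\]
For fixed $x>0$, we have $H_i(xq)/\bar F(y)\to w_ix^{-\beta}$, while $G_i(y)$ and $G_i(y-xq)$ are both asymptotic to $c_i\bar F(y)$.

If $0<x<x_i$, then $G_i(y-xq)<H_i(xq)$ for large $y$, so $E_i$ contains $[G_i(y),G_i(y-xq))$. If $x>x_i$, then $H_i(xq)<G_i(y)$ for large $y$, so $E_i$ is contained in that interval. By \eqref{local}, the measure of $E_i$ is $(c_ix_i+o(1))fq$.

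Off $\bigcup_iB_i$, the event $T>y$ forces $M>y/d$ and so has probability $o(fq)$ by \eqref{B2}. Hence $\tilde D/(fq)\to\sum_ic_ix_i=K_2$.

{\bf Step 4: The constant $K_1$.} Let $k_i=\inf_{x>0}(c_ix+w_ix^{-\beta})$. If $w_i=0$, then $k_i=0$ and we take $\tau_i$ to be the identity. Otherwise fix $0<\delta<k_i/2$, and write $s=s(y)$ and $r=f(y)s(y)$. Consider the reflection that interchanges
\[
u_v=(k_i-\delta-v)r\qquad\text{and}\qquad u_v'=G_i(y)+vr,\qquad0<v<k_i-2\delta .
\]
Since $r=o(G_i(y))$, for large $y$ the $u_v$ and the $u_v'$ fill two disjoint subintervals of $(0,P(B_i))$, with $u_v<u_v'$. Inverting \eqref{B1} and \eqref{local} gives
\[
\frac{H_i^\leftarrow(u_v)}s\to x_v:=\Big(\frac{w_i}{k_i-\delta-v}\Big)^{1/\beta},\qquad
0\le\frac{y-G_i^\leftarrow(u_v')}s\to\frac v{c_i}.
\]
The convergence is uniform on $[0,k_i-2\delta]$, because the functions are monotone in $v$ and the limits are continuous.

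By the definition of $k_i$, we have $c_ix_v+(k_i-\delta-v)\ge k_i$, that is, $x_v\ge(v+\delta)/c_i$. So for large $y$ and all $v$,
\begin{equation}\label{hit}
G_i^\leftarrow(u_v')\le y<G_i^\leftarrow(u_v')+H_i^\leftarrow(u_v).
\end{equation}
The reflection satisfies \eqref{admissible} at $u_v$, since $\psi(H_i^\leftarrow(u_v))=O(sL(y))=o(y)$ while $G_i^\leftarrow(u_v')\sim y$. It satisfies \eqref{admissible} at $u_v'$ by \eqref{order} and $u_v<u_v'$.

Finally take $\delta_n\downarrow0$. For given $y$ the two intervals are bounded away from zero, and they shrink to zero as $y\to\infty$. We can therefore choose levels $z_n\to\infty$, common to all $i$, such that the statements above hold for $(\delta,y)=(\delta_n,z_n)$ and the intervals for different $n$ are disjoint. Let $\tau_i$ perform all these reflections and fix every other point. By \eqref{hit},
\[
\tilde D(z_n)\ge\sum_{i:\,w_i>0}(k_i-2\delta_n)f(z_n)s(z_n)=(K_1-o(1))f(z_n)s(z_n).\qedhere
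\]
\end{proof}

\end{document}
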